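# Statewise Convergence and Divergence of Linear Temporal Difference Learning with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many arbitrary features, the value estimates of linear temporal difference (TD) learning converge at almost every state. We ask how far they can stray on the way, when every state is examined at its own worst moment. For the mean ODE with $d$ features and discount factor $\gamma\in(0,1)$, we prove that the worst-case ratio of the root mean square of this excursion to the initial error has exact order $d^{\arcsin(\gamma)/\pi}$. On reversible chains the ratio is $O(\log d)$. With infinitely many bounded features, convergence at almost every state fails: linear TD can converge to the true value function in mean square while being almost surely unbounded at almost every state. We give an exact integral test for the mean-square rates that exclude this behavior. The main tool is a sharp bound on the variation of the value trajectory.

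## 1. Introduction

Linear TD (Sutton, 1988) is usually judged by its mean squared error under the stationary distribution (Tsitsiklis and Van Roy, 1997). An agent, however, consults its estimates one state at a time, and it does so while learning. A small mean squared error says that few states are badly estimated at any one moment. It does not say that few states are *ever* badly estimated, because the bad states can change over time.

Wang and Zhang (2026) prove a statement about individual states. For any finite collection of bounded features, linearly independent or not, the value estimates converge at almost every state. Their theorem is qualitative and treats each feature map separately. We ask how much of it holds uniformly over feature maps, and whether it survives infinitely many features.

The answer is governed by one exponent. Let $\omega$ be the half-angle of the numerical range of $I-\gamma P_\pi$, and let $a=\omega/\pi$. Reversible chains have $a=0$, and every chain has $a\le\arcsin(\gamma)/\pi$. Our contributions are

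1. bounds on the variation of the value trajectory, including a length bound of order $d^{1/2+a}$;
2. a maximal inequality of order $d^a$ for the statewise error, which becomes $\log d$ when $a=0$;
3. a matching lower bound for each $0<a<\arcsin(\gamma)/\pi$, on a fixed uniformly ergodic chain;
4. an exact integral test for convergence at almost every state with infinitely many features, for both the mean ODE and the unmodified stochastic algorithm.

None of our constants depends on the conditioning of the features.

## 2. Background

**Notations.** Real Hilbert spaces are complexified when needed. Inner products are linear in the first argument, and $\mathrm i$ is the imaginary unit. For an operator $Z$, we write $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/2\mathrm i$. The letters $C,c$ denote positive constants that depend only on $\gamma$ and may change from line to line.

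We consider a Markov reward process with state space $\mathcal S$, transition kernel $p$, transition operator $P_\pi$, reward $r$ and discount factor $\gamma\in[0,1)$. The feature map is a measurable function $x:\mathcal S\to\mathbb R^d$ with $1\le d\le\infty$, where $\mathbb R^\infty$ means $\ell^2$. A weight $w$ gives the estimate $v_w(s)\doteq x(s)^\top w$. Linear TD is
$$w_{t+1}=w_t+\alpha_t\big(r(S_t)+\gamma v_{w_t}(S_{t+1})-v_{w_t}(S_t)\big)x(S_t).\tag{Linear TD}$$
The following assumption is in force throughout.

**Assumption 2.1.** The chain has a stationary distribution $\mu$, the reward is bounded, and $\|x(s)\|\le1$ for all $s$.

Norms of functions are taken in $L^2(\mu)$, where $P_\pi$ is nonexpansive. Define
$$Xw\doteq v_w,\qquad B\doteq I-\gamma P_\pi,\qquad A\doteq-X^*BX,\qquad b\doteq X^*r.$$
The mean ODE is $\dot w=Aw+b$, and $w(t)$ is its solution from $w_0$. The true value function is $v_\pi=B^{-1}r$.

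Since $\operatorname{Re}B\succeq(1-\gamma)I$, the Lax–Milgram theorem gives a unique $v_*$ in the closure of the range of $X$ with $X^*B(v_*-v_\pi)=0$. For finite $d$, this is the estimate shared by all TD fixed points. With $L\doteq XX^*B$ and $E(t)\doteq e^{-tL}$, we have
$$v_{w(t)}-v=E(t)(v_{w_0}-v)\qquad\text{for }v\in\{v_\pi,v_*\}.\tag{1}$$

The *angle* and the *exponent* of the chain are
$$\omega\doteq\sup_{g\ne0}\big|\arg\langle Bg,g\rangle\big|,\qquad a\doteq\omega/\pi,$$
where $g$ ranges over complex functions. For $\|g\|=1$, the number $\langle Bg,g\rangle$ lies within $\gamma$ of $1$, so $\omega\le\arcsin\gamma$. If the chain is reversible or $\gamma=0$, then $\omega=0$.

Let $\varphi\doteq\arccos\gamma$, $\psi_0\doteq(\pi+\varphi)/2$ and $R(\lambda)\doteq\lambda(\lambda+L)^{-1}$. Let $\Gamma$ be the upward contour formed by the arc $\{|z|=1,\ |\arg z|\le\psi_0\}$ and the rays $\{|z|\ge1,\ \arg z=\pm\psi_0\}$.

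**Lemma 2.1.** For $\lambda\neq0$ with $|\arg\lambda|\le\psi_0$, the operator $R(\lambda)$ exists and $\|R(\lambda)\|\le C$. For every $t>0$ and every weight $w$,
$$E(t)=\frac1{2\pi\mathrm i}\int_\Gamma e^zR(z/t)\,\frac{dz}z,\qquad\|E(t)\|\le C,\qquad\|E(t)Xw\|\le\frac{C\|w\|}{\sqrt t}.\tag{2}$$
Moreover, $\|v_{w(t)}-v_*\|\to0$.

The proof is in Appendix B. Thus the mean-square error of the ODE always vanishes. Three questions about individual states remain.

- **(Q1)** How large can $\sup_t|v_{w(t)}(s)-v_\pi(s)|$ be at a typical state?
- **(Q2)** When $d=\infty$, does $v_{w(t)}(s)$ converge at almost every state?
- **(Q3)** Do the answers carry over to (Linear TD)?

## 3. Value Trajectories

We first measure how much the curve $t\mapsto E(t)f$ moves. By (2), it is a superposition of the curves
$$\Phi(u)\doteq R(ue^{\mathrm i\psi})f,\qquad u>0,\quad|\psi|\le\psi_0.$$

**Lemma 3.1.** For all $0<u_0<\dots<u_n$,
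$$\sum_{k=1}^n\|\Phi(u_k)-\Phi(u_{k-1})\|^2\le Cn^{2a}\|f\|^2.$$

The proof is in Appendix C.1. It places $B$ in a holomorphic family that is self-adjoint on part of the boundary. The rest of the boundary has harmonic measure $2a$.

**Lemma 3.2.** The length of $\Phi$ on any interval $[u,2^nu]$ is at most $Cn^{1/2+a}\|f\|$. If $d<\infty$, its total length is at most $Cd^{1/2+a}\|f\|$.

The proof is in Appendix C.2. For a horizon $T\in(0,\infty]$, define
$$N\doteq\min\{d,\ \log(e+T)\}.$$
Statements involving $N$ assume that it is finite.

**Theorem 3.1.** For every $f\in L^2(\mu)$ and all $0\le t_0<\dots<t_n$,
$$\Big(\sum_{k=1}^n\|E(t_k)f-E(t_{k-1})f\|^2\Big)^{1/2}\le Cn^a\|f\|,\qquad\int_0^T\|E'(t)f\|\,dt\le CN^{1/2+a}\|f\|.$$

*Proof.* For each $z\in\Gamma$, the curve $t\mapsto R(z/t)f$ is one of the curves $\Phi$, with $u=|z|/t$. Also $\int_\Gamma|e^z|\,|dz|/|z|\le C$. Minkowski's inequality and Lemma 3.1 give the first bound, with $t_0=0$ covered by continuity.

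In the same way, Lemma 3.2 bounds the total length by $Cd^{1/2+a}\|f\|$ and the length on $[1,2^n]$ by $Cn^{1/2+a}\|f\|$. The length on $[0,1]$ is at most $C\|f\|$ because $\|L\|\le2$. ∎

## 4. ODE Solutions at Individual States

### 4.1 A Maximal Inequality

Define
$$\Lambda_a(N)\doteq1+\int_1^Ny^{a-1}dy=\begin{cases}1+(N^a-1)/a,&a>0,\\1+\log N,&a=0.\end{cases}$$

**Theorem 4.1.** For every feature map, every $w_0$, and $v\in\{v_\pi,v_*\}$,
$$\Big\|\sup_{0\le t\le T}|v_{w(t)}-v|\Big\|\le C\,\Lambda_a(N)\,\|v_{w_0}-v\|.$$

The supremum is inside the norm, so each state chooses its own time.

*Proof.* We use the dyadic argument of Rademacher and Menshov, with time measured by arc length. By monotone convergence we may assume $T<\infty$. Let $f=v_{w_0}-v$. If $f=0$, then $w(t)$ is constant and there is nothing to prove. Otherwise
$$\ell(t)\doteq\int_0^t\|E'(t')f\|\,dt'+\frac tT\|f\|$$
is continuous and strictly increasing, and $\ell(T)\le CN^{1/2+a}\|f\|$.

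Define $t_{j,k}$ by $\ell(t_{j,k})=k2^{-j}\ell(T)$, and put
$$D_j(s)\doteq\Big(\sum_{k=1}^{2^j}\big|v_{w(t_{j,k})}(s)-v_{w(t_{j,k-1})}(s)\big|^2\Big)^{1/2}.$$
Theorem 3.1 and (1) give $\|D_j\|\le C2^{ja}\|f\|$. Each of the $2^j$ increments has norm at most $2^{-j}\ell(T)$, so also $\|D_j\|\le2^{-j/2}\ell(T)$.

Every interval $[0,t_{j,k}]$ is a union of partition intervals with at most one from each level. The points $t_{j,k}$ are dense in $[0,T]$, and $t\mapsto v_{w(t)}(s)$ is continuous for every $s$. Hence
$$\sup_{t\le T}|v_{w(t)}-v|\le|f|+\sum_{j\ge0}D_j.$$
Finally,
$$\sum_j\|D_j\|\le C\|f\|\Big(\sum_{2^j\le N}2^{ja}+N^{1/2+a}\sum_{2^j>N}2^{-j/2}\Big)\le C\Lambda_a(N)\|f\|.\qquad∎$$

Restarting the ODE at time $t$ gives a quantitative form of convergence at almost every state. For finite $d$, the states whose estimate is ever again more than $\epsilon$ away from $v_*$ have measure at most $C\Lambda_a(d)^2\|v_{w(t)}-v_*\|^2/\epsilon^2$.

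### 4.2 Sharpness

Fix $\omega\in(0,\arcsin\gamma)$, and let $\kappa\doteq\sin\omega/\gamma<1$ and $\phi\doteq\omega-\pi/2$. The *rotation chain* has states $(\theta,y)\in(\mathbb R/2\pi\mathbb Z)\times[0,1]$. With probability $\kappa$ it moves to $(\theta+\phi,y)$. Otherwise it moves to a uniformly random state. The state space is compact, $\mu$ is uniform, and the chain is uniformly ergodic.

The operator $B$ acts on constants as $1-\gamma$. On their orthogonal complement it is $I-(\sin\omega)U$, with $U$ unitary. It multiplies each function $e^{\mathrm i\theta}g(y)$ by
$$1-e^{\mathrm i\phi}\sin\omega=e^{\mathrm i\omega}\cos\omega.\tag{3}$$
The angle of this chain is therefore exactly $\omega$.

**Lemma 4.1.** There is a constant $C_0\ge1$, depending only on $\gamma$, with the following property. For every integer $n\ge1$ and every $q\in(0,1]$, the rotation chain admits a reward with $|r|\le1$ and $n+1$ features satisfying Assumption 2.1 such that, for $w_0=0$:

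1. $v_\pi$ lies in the span of the features, $|v_\pi|\le1$, and $\|v_\pi\|^2=q/6$.
2. $\|v_{w(t)}-v_\pi\|^2\le Cq\min\{1,\ e^{C_0n}/(qt)\}$ for all $t>0$.
3. For every $\theta$, the set of $y$ with $\sup_{t\le e^{C_0n}/q}|v_{w(t)}(\theta,y)|\ge n^a/16$ has measure at least $q/6$.

The proof is in Appendix D. The features have geometrically decreasing scales, so the ODE learns them one after another. For each $k$, it passes near the TD fixed point of the first $k$ features. That fixed point has a spike of height about $k^a$, and the spike moves across the state space as $k$ grows.

**Theorem 4.2.** On the rotation chain, for every $d$ and $T$ there are a reward and $d$ features with $v_*=v_\pi\neq0$ such that, for $w_0=0$,
$$\Big\|\sup_{0\le t\le T}|v_{w(t)}-v_\pi|\Big\|\ge cN^a\,\|v_{w_0}-v_\pi\|.$$

*Proof.* Let $G$ be the ratio of the left side to $\|v_\pi\|$. Taking $t=0$ shows $G\ge1$. This settles the case of bounded $N$, for instance with a constant reward and a constant feature.

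For larger $N$, apply Lemma 4.1 with $q=1$ and $n=\min\{d-1,\lfloor(\log T)/C_0\rfloor\}\ge cN$, and pad with zero features. Parts 1 and 3 give $\|\sup_{t\le T}|v_{w(t)}|\|\ge n^a\|v_\pi\|/16$. Thus $2G\ge G+1\ge n^a/16$. ∎

This answers (Q1). It also shows that, for $a>0$, neither exponent in Theorem 3.1 can be lowered. Otherwise the proof of Theorem 4.1 would contradict Theorem 4.2.

### 4.3 Infinitely Many Features

The answer to (Q2) is negative. The next theorem identifies the mean-square rates that restore convergence.

**Theorem 4.3.** Let $0<a<1/2$. Let $\rho:[e,\infty)\to(0,\infty)$ be nonincreasing with $\rho(t)\to0$, and define
$$\mathcal I\doteq\int_e^\infty\rho(t)^2(\log t)^{2a-1}\,\frac{dt}t.$$

1. Suppose $\mathcal I<\infty$. On any chain with exponent at most $a$ and for any features, $\|v_{w(t)}-v_*\|=O(\rho(t))$ implies $v_{w(t)}(s)\to v_*(s)$ for almost every $s$.
2. Suppose $\mathcal I=\infty$, $\rho(t)\ge t^{-1/4}$ for large $t$, and $\pi a<\arcsin\gamma$. On the rotation chain with exponent $a$, there are a reward and a feature map into $\ell^2$, satisfying Assumption 2.1, such that for $w_0=0$,
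$$\|v_{w(t)}-v_\pi\|=O(\rho(t))\qquad\text{and}\qquad\limsup_{t\to\infty}|v_{w(t)}(s)|=\infty\ \text{ for almost every }s.$$

The floor $t^{-1/4}$ is mild, since adding it to $\rho$ does not affect whether $\mathcal I$ is finite.

*Proof.* Put $T_k\doteq\exp(2^k)$ and $\rho_k\doteq\rho(T_k)$. By monotonicity, $\mathcal I<\infty$ if and only if $\sum_k4^{ka}\rho_k^2<\infty$.

For Part 1, restart the ODE at $T_k$ and apply Theorem 4.1. The function $\sup_{T_k\le t\le T_{k+1}}|v_{w(t)}-v_*|$ has norm $O(2^{ka}\rho_k)$. The squares of these functions therefore have an integrable sum, so they tend to zero almost everywhere.

For Part 2, we superpose independent copies of Lemma 4.1.

*Parameters.* Let $\delta_k\doteq\rho_k^2-\rho_{k+1}^2$. Since $\rho_k^2=\sum_{j\ge k}\delta_j$ and $a>0$, exchanging sums shows that $\sum_k4^{ka}\delta_k=\infty$. For $k\ge1$, define
$$c_k\doteq\min\{1,4^{ka}\delta_k\},\qquad m_k^2\doteq1+\sum_{j=1}^kc_j,\qquad q_k\doteq\frac{c_k}{m_k^2},\qquad h_k\doteq m_k2^{-ka}.$$
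Then $m_k\to\infty$ and $h_k^2q_k\le\delta_k$. Since $m_k^2\le k+1$, we have $\sum h_k<\infty$. The Abel–Dini theorem gives $\sum q_k=\infty$.

Let $n_k\doteq\lfloor2^k/(4C_0)\rfloor$. Keep only the indices $k$ with $q_k\ge2^{-k}$ that are large enough for $n_k\ge1$ and $8^ke^{C_0n_k}\le T_{k-1}$. The retained $q_k$ still have infinite sum. All sums below run over retained indices.

*Construction.* From the binary digits of $y$, form independent uniform variables $y_k\in[0,1]$ and independent uniform signs $\varsigma_k$. Let $x^{(k)}$, $r^{(k)}$ and $v^{(k)}_t$ be the features, reward and ODE estimates of Lemma 4.1 for $(n_k,q_k)$. Define
$$x(\theta,y)\doteq\big(2^{-k}\varsigma_kx^{(k)}(\theta,y_k)\big)_k,\qquad r(\theta,y)\doteq\sum_kh_k\varsigma_kr^{(k)}(\theta,y_k).$$
Assumption 2.1 holds.

All functions in the construction of Lemma 4.1 have mean zero. On such functions, the maps $g\mapsto\varsigma_kg(\theta,y_k)$ are isometries that commute with $B$ and have mutually orthogonal ranges. The ODE therefore decouples, and
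$$v_{w(t)}(\theta,y)=\sum_kh_k\varsigma_k\,v^{(k)}_{4^{-k}t}(\theta,y_k).\tag{4}$$
This series converges absolutely by the Cauchy–Schwarz inequality in $\ell^2$.

*Mean-square error.* By orthogonality and Part 2 of Lemma 4.1,
$$\|v_{w(t)}-v_\pi\|^2\le C\sum_k\delta_k\min\{1,T_{k-1}/t\}.$$
Let $T_{j-1}\le t\le T_j$. The terms with $k\ge j$ sum to at most $\rho_j^2\le\rho(t)^2$. For $k<j$, we have $T_{k-1}\le T_{j-2}\le\sqrt t$, so these terms sum to $O(t^{-1/2})=O(\rho(t)^2)$.

*Divergence.* Fix $\theta$. The events $\{\sup_t|v^{(k)}_t(\theta,y_k)|\ge n_k^a/16\}$ are independent and have probabilities at least $q_k/6$. By the Borel–Cantelli lemma, infinitely many occur almost surely. Condition on a sequence $(y_k)$ for which this happens.

For each such $k$, there is a time at which the $k$-th term of (4) has modulus at least $cm_k$. This time does not depend on the signs. Given the other signs, at least one of the two values of $\varsigma_k$ makes the whole sum at least this large in modulus. Hence $\sup_t|v_{w(t)}|\ge cm_k$ with conditional probability at least $1/2$.

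Since $m_k\to\infty$, the supremum is infinite with conditional probability at least $1/2$. Each term of (4) is bounded in $t$, because its weights stay within a fixed distance of a TD fixed point. Unboundedness of the sum is thus a tail event of the signs, and it has probability one. Fubini's theorem and continuity in $t$ finish the proof. ∎

For example, consider the rate $(\log t)^{-\eta}$ with $0<\eta<1/2$. It forces convergence at almost every state when $\gamma<\sin(\pi\eta)$, and on reversible chains for every $\gamma$. When $\gamma>\sin(\pi\eta)$, it is compatible with divergence at almost every state.

## 5. Convergence and Divergence of Linear TD

We now turn to (Q3). Let $\tau_t\doteq\sum_{k<t}\alpha_k$. The initial state may have any distribution.

**Assumption 5.1.** The learning rates are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Assumption 5.2.** There are $K_0<\infty$ and $\varrho\in(0,1)$ with $\sup_s\|p^k(\cdot\mid s)-\mu\|_{\mathrm{TV}}\le K_0\varrho^k$ for all $k$.

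**Theorem 5.1.** Let Assumptions 5.1 and 5.2 hold, with $|r|\le1$ and $\|w_0\|\le1$. Then
$$\mathbb E\sup_t\|w_t-w(\tau_t)\|^2\le K,$$
where $K$ depends only on $\gamma$, $K_0$, $\varrho$ and the learning rates. There is also a set $\mathcal S^+$ with $\mu(\mathcal S^+)=1$ such that, almost surely, $v_{w_t}-v_{w(\tau_t)}\to0$ both in $L^2(\mu)$ and at every point of $\mathcal S^+$.

The proof is in Appendix E. By linearity, the normalization of $r$ and $w_0$ loses no generality.

**Corollary 5.1.** Let Assumptions 5.1 and 5.2 hold.

1. If $|r|\le1$ and $\|w_0\|\le1$, then with $N=\min\{d,\log(e+\tau_T)\}$,
$$\Big(\mathbb E\big\|\max_{t\le T}|v_{w_t}-v_\pi|\big\|^2\Big)^{1/2}\le C\Lambda_a(N)\|v_{w_0}-v_\pi\|+\sqrt K.$$
On the rotation chain, the order $N^a$ is attained as $N\to\infty$.
2. In the setting of Theorem 4.3(1), almost surely $v_{w_t}(s)\to v_*(s)$ for almost every $s$.
3. In the example of Theorem 4.3(2), almost surely $\|v_{w_t}-v_\pi\|\to0$, while $\limsup_t|v_{w_t}(s)|=\infty$ for almost every $s$.

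*Proof.* We have $|v_w(s)-v_{w'}(s)|\le\|w-w'\|$ at every state. Since $\|e^{tA}\|\le1$, the ODE moves by at most $\alpha_0\|Aw_0+b\|$ on each interval $[\tau_t,\tau_{t+1}]$. These intervals cover $[0,\infty)$. Combine Theorem 5.1 with Theorem 4.1, Lemma 4.1 and Theorem 4.3. ∎

If a TD fixed point exists, (1) and (2) give the rate $\rho(t)=t^{-1/2}$, so Part 2 applies. For uniformly ergodic chains, this contains the almost sure convergence theorem of Wang and Zhang (2026). Part 3 shows that their conclusion is false for $d=\infty$.

## 6. Finite State Space

The worst case for finite $d$ does not need a continuous state space.

**Theorem 6.1.** Let $\gamma\in(0,1)$ and $d<\infty$. Over all finite, irreducible and aperiodic Markov reward processes, all maps with $d$ features, and all $w_0$ with $v_{w_0}\ne v_\pi$,
$$c\,d^{\arcsin(\gamma)/\pi}\le\sup\frac{\big\|\sup_{t\ge0}|v_{w(t)}-v_\pi|\big\|}{\|v_{w_0}-v_\pi\|}\le C\,d^{\arcsin(\gamma)/\pi}.$$

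*Proof.* The upper bound is Theorem 4.1, since $\Lambda_a$ increases with $a$. The lower bound is trivial for $d=1$.

For $d\ge2$, take $\omega/\pi$ rational. Restrict $\theta$ to the finite cyclic group generated by $\phi$. In Appendix D with $q=1$ and $n=d-1$, replace $y$ by the index of its cell. The resulting chain is finite and all its transition probabilities are positive.

The only property of the distribution of $\theta$ used in Appendix D is that $e^{\mathrm i\theta}$ and $e^{2\mathrm i\theta}$ have mean zero. This still holds, because $-\pi/2<\phi<0$. The proof of Theorem 4.2 thus gives a ratio of at least $(d-1)^{\omega/\pi}/32$. Let $\omega\uparrow\arcsin\gamma$. ∎

## 7. Related Work

The closest work is Wang and Zhang (2026), whose theorems on almost every state prompted our questions. Xie et al. (2025) add mean-square rates for arbitrary finite feature maps. Lee and Orabona (2025, 2026) and Kobeissi and Berthier (2026) obtain rates for averaged iterates that do not depend on the smallest eigenvalue of the feature covariance. Berthier et al. (2022) analyze TD with kernel features. These results control either a weight norm or an error averaged over states at a common time. A weight bound does control all states at once, but the norm of a TD fixed point can be arbitrarily large, and with infinitely many features there may be no fixed point. We know of no earlier maximal inequality for TD in terms of the initial value error.

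For $\gamma=0$, orthogonal features with widely separated scales make the ODE pass near the partial sums of an orthogonal series. The Rademacher–Menshov theorem bounds the maximal partial sum with a factor $\log d$, and Menshov constructed orthogonal series that diverge almost everywhere (see Kashin and Saakyan, 1989). The classical theory therefore already suggests that divergence is possible. We borrow its dyadic argument and its use of independent blocks. The power law caused by bootstrapping, its exact exponent and the resulting integral test are what we add.

TD fixed points for nested feature sets are nested Galerkin approximations. Feischl (2022) bounds the sum of $n$ squared increments of such approximations by $O(n^{1-\delta})$, and Gantumur (2026) gives an explicit exponent. Theorem 3.1 is an estimate of this kind for the continuous flow. Gupta et al. (2021) prove path length bounds of order $\sqrt d$ for gradient flow on quadratics, which corresponds to $a=0$.

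Our proof of Lemma 3.1 combines interpolation of analytic families (Stein, 1956) with the half-plane analyticity used in the theory of composites (Golden and Papanicolaou, 1983). The turning argument in Lemma 3.2 follows Milnor (1950). The matrix in Appendix D is the classical Cauchy–Toeplitz matrix of a Fisher–Hartwig jump (Böttcher and Silbermann, 2006). The noise correction in Appendix E is a form of the Poisson equation method of Benveniste et al. (1990).

## 8. Conclusion

With arbitrary features, linear TD is uniformly stable in mean square but not state by state. The worst-case gap is $d^{\arcsin(\gamma)/\pi}$, and with infinitely many features it becomes divergence at almost every state. Our examples need time exponential in $d$ to develop their excursions. The $\log T$ term in Theorem 4.1 shows that this is unavoidable.

We have not optimized the dependence of $C$ on $\gamma$. We also leave open the exact growth for each individual chain: Theorem 4.1 is sharp over the class of chains with a given positive angle, but a particular chain may behave better.

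## Appendix A. Mathematical Background

**Fact A.1.** Suppose $|\arg\langle Zg,g\rangle|\le\omega$ for all $g\neq0$, where $0<\omega<\pi/2$. Then the operators $Z_\pm\doteq\pm\operatorname{Im}(e^{\pm\mathrm i\omega}Z)/\sin2\omega$ are positive semi-definite, and
$$Z=e^{\mathrm i\omega}Z_++e^{-\mathrm i\omega}Z_-,\qquad Z_++Z_-=\operatorname{Re}Z/\cos\omega.$$
If $Z$ is a real matrix, $Z_-$ is the entrywise conjugate of $Z_+$. All of this follows by substituting $Z=\operatorname{Re}Z+\mathrm i\operatorname{Im}Z$.

**Fact A.2** (see Garnett, 2007). Let $F$ be bounded and continuous on the closed upper half-plane and holomorphic inside. For $\operatorname{Im}\zeta_0>0$, let $\nu(d\zeta)=\frac{\operatorname{Im}\zeta_0}{\pi|\zeta-\zeta_0|^2}\,d\zeta$ on $\mathbb R$. Then $\nu((-\infty,0))=\arg\zeta_0/\pi$ and
$$\log|F(\zeta_0)|\le\int\log|F|\,d\nu.$$
If also $\operatorname{Re}F\ge0$, then $\int|F|^{1/2}d\nu\le\sqrt2\,|F(\zeta_0)|^{1/2}$. This last inequality, due to Kolmogorov and Smirnov, is the Poisson formula applied to $\operatorname{Re}F^{1/2}\ge|F|^{1/2}/\sqrt2$.

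**Fact A.3** (Davis, 1970). For real martingale differences $d_k$, the quantity $\mathbb E\max_t|\sum_{k\le t}d_k|$ is at most an absolute constant times $\mathbb E(\sum_kd_k^2)^{1/2}$.

## Appendix B. Proofs in Section 2

*Proof of Lemma 2.1.* Let $D$ be a bounded operator, $\lambda\in\mathbb C$ and $|\eta|=1$. Suppose $\operatorname{Re}(\eta\lambda)>0$ and $\operatorname{Re}(\eta D)\succeq0$. By the Lax–Milgram theorem,
$$G(\lambda,D)\doteq X(\lambda+X^*DX)^{-1}X^*$$
exists and has norm at most $1/\operatorname{Re}(\eta\lambda)$. With $z=(\lambda+X^*DX)^{-1}X^*h$, we have $\langle h,Gh\rangle=\lambda\|z\|^2+\langle DGh,Gh\rangle$. Hence
$$\operatorname{Re}\big(\eta\langle h,Gh\rangle\big)\ge\operatorname{Re}\big(\eta\langle DGh,Gh\rangle\big)\ge0.\tag{5}$$

For $0\le\arg\lambda\le\psi_0$, take $D=B$ and $\eta=e^{-3\mathrm i\varphi/4}$. Then $\operatorname{Re}(\eta\lambda)>0$ and $\operatorname{Re}(\eta B)\succeq(\cos(3\varphi/4)-\cos\varphi)I$. So (5) gives $\|G(\lambda,B)\|\le C$. Negative arguments follow by conjugation.

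Direct multiplication shows that
$$R(\lambda)=I-G(\lambda,B)B.\tag{6}$$
This proves the resolvent bound. The integral in (2) is the inverse Laplace formula, and it gives $\|E(t)\|\le C$.

Next, $E(t)X=Xe^{tA}$ and $\frac d{dt}\|e^{tA}w\|^2\le-2(1-\gamma)\|Xe^{tA}w\|^2$. Therefore $\|e^{tA}\|\le1$, and
$$t\,\|E(t)Xw\|^2\le C\int_0^t\|E(t')Xw\|^2dt'\le C\|w\|^2.$$
Since $E(t)$ is uniformly bounded, $E(t)f\to0$ for every $f$ in the closure of the range of $X$. Take $f=v_{w_0}-v_*$. ∎

## Appendix C. Proofs in Section 3

### C.1 Proof of Lemma 3.1

By conjugation we may assume $\psi\ge0$. By (6), it suffices to bound the increments of $u\mapsto G(ue^{\mathrm i\psi},B)h$ for $\|h\|=1$. Let $\ell\doteq e^{\mathrm i(\psi+\omega)}$. Since $\omega\le\pi/2-\varphi$, we have $0\le\arg\ell\le\pi-\varphi/2$.

*Step 1: self-adjoint operators.* Let $D=D^*\succeq\epsilon I$ with $\epsilon>0$, and let $H\doteq D^{1/2}XX^*D^{1/2}$. Then
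$$G(u\ell,D)=D^{-1/2}H(u\ell+H)^{-1}D^{-1/2}.$$
For $y\ge0$, the function $u\mapsto y/(u\ell+y)$ has total variation at most $\int_0^\infty|u\ell+1|^{-2}du\le C$. The spectral theorem gives
$$\Big(\sum_k\big\|G(u_k\ell,D)h-G(u_{k-1}\ell,D)h\big\|^2\Big)^{1/2}\le C/\epsilon.\tag{7}$$
If $\omega=0$, then $B$ is self-adjoint and we are done. Assume from now on that $\omega>0$, so that $\operatorname{Im}\ell>0$.

*Step 2: a holomorphic family.* With $B_\pm$ from Fact A.1, define
$$G_k(\zeta)\doteq G(u_k\ell,\ B_-+\zeta B_+),\qquad\operatorname{Im}\zeta\ge0.$$
Appendix B applies with $\eta=-\mathrm i$. It shows that $G_k$ is bounded and continuous on the closed half-plane and holomorphic inside. By (5), $\operatorname{Re}(\mathrm i\langle G_k(\zeta)g,g\rangle)\ge0$ for every $g$. At $\zeta_0\doteq e^{2\mathrm i\omega}$,
$$G_k(\zeta_0)=e^{-\mathrm i\omega}G(u_ke^{\mathrm i\psi},B),$$
which has norm at most $C$.

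Fix $g_1,\dots,g_n$ with $\sum\|g_k\|^2=1$, and let
$$F(\zeta)\doteq\sum_{k=1}^n\big\langle(G_k(\zeta)-G_{k-1}(\zeta))h,\ g_k\big\rangle.$$
By duality, it suffices to prove $|F(\zeta_0)|\le Cn^a$. Let $\nu$ be as in Fact A.2.

*Step 3: the positive half-line.* For $\zeta>0$, we have $B_-+\zeta B_+\succeq(1-\gamma)\min\{1,\zeta\}I$. So (7) gives $|F(\zeta)|\le C\max\{1,1/\zeta\}$. The density of $\nu$ is at most $4/\pi$ on $(0,1/2)$. Hence
$$\int_0^\infty\log|F|\,d\nu\le C.$$

*Step 4: the negative half-line.* Summation by parts gives $F=\sum_{k=0}^n\beta_k\langle G_kh,h_k\rangle$, with unit vectors $h_k$, weights $\beta_k\ge0$, and $\sum\beta_k\le2\sqrt n$. By polarization,
$$F=\frac14\sum_{j=0}^3\mathrm i^jF_j,\qquad F_j\doteq\sum_k\beta_k\big\langle G_k(h+\mathrm i^jh_k),\ h+\mathrm i^jh_k\big\rangle.$$
Each $\mathrm iF_j$ has nonnegative real part, and $|F_j(\zeta_0)|\le C\sqrt n$. Fact A.2 gives $\int|F/\sqrt n|^{1/2}d\nu\le C$. Since $\nu((-\infty,0))=2a$ and $\log y\le2\sqrt y$,
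$$\int_{-\infty}^0\log|F|\,d\nu\le2a\log\sqrt n+C.$$

Adding Steps 3 and 4 and using Fact A.2, we get $\log|F(\zeta_0)|\le a\log n+C$. ∎

### C.2 Proof of Lemma 3.2

The identity $\lambda R'(\lambda)=(I+R(\lambda))(R(2\lambda)-R(\lambda))$ gives $\|u\Phi'(u)\|\le C\|\Phi(2u)-\Phi(u)\|$. The length on $[u,2^nu]$ is therefore at most
$$C\int_u^{2u}\sum_{k=0}^{n-1}\big\|\Phi(2^{k+1}u')-\Phi(2^ku')\big\|\,\frac{du'}{u'}\le Cn^{1/2+a}\|f\|,$$
by the Cauchy–Schwarz inequality and Lemma 3.1.

Now let $d<\infty$. By (6) and Cramer's rule, $\Phi$ is a vector polynomial of degree at most $2d$ divided by $|\det(ue^{\mathrm i\psi}-A)|^2$. This denominator is a real polynomial of degree $2d$ with no positive zeros. So $\Phi'(u)$ is a positive multiple of a vector polynomial $V(u)$ of degree at most $4d$. We may assume $V\not\equiv0$. Its coefficients span a finite-dimensional real Euclidean space, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

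A uniformly random hyperplane through the origin separates two nonzero vectors with probability equal to their angle divided by $\pi$. The curve $V$ crosses such a hyperplane at most $4d$ times. Hence, along any increasing sequence of points where $V\ne0$, the angles between consecutive values sum to at most $4\pi d$. The direction of $\Phi'$ thus turns by at most $4\pi d$ in total.

Cut any compact interval at the zeros of $V$, and then into pieces on which the direction turns by at most $\pi/3$. At most $17d$ pieces are needed. On each piece, all tangent directions lie within $\pi/3$ of one unit vector, so the length is at most twice the chord. By the Cauchy–Schwarz inequality and Lemma 3.1, the chords sum to at most $Cd^{1/2+a}\|f\|$. ∎

## Appendix D. Proofs in Section 4

*Proof of Lemma 4.1.*

*Step 1: a Cauchy matrix.* Let $M\in\mathbb R^{n\times n}$ have entries $M_{ij}\doteq a/(a+j-i)$. Integrating term by term gives, for $z\in\mathbb C^n$,
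$$z^*Mz=\frac\omega{\sin\omega}\int_0^{2\pi}e^{\mathrm ia(\vartheta-\pi)}\Big|\sum_jz_je^{\mathrm ij\vartheta}\Big|^2\frac{d\vartheta}{2\pi}.$$
So $M$ has angle at most $\omega$, $\operatorname{Re}M\succeq(\cos\omega)I$, and $\|M\|\le C$.

For $k\le n$, define $z^{(k)}\in\mathbb R^n$, supported on the first $k$ coordinates, by the partial fraction expansion
$$\prod_{j=1}^k\frac{\xi-j}{\xi-j-a}=1+\sum_{j=1}^k\frac{a\,z^{(k)}_j}{\xi-j-a}.$$
Setting $\xi=i$, and separately taking the residue at $\xi=k+a$, gives
$$(Mz^{(k)})_i=1\quad(i\le k),\qquad z^{(k)}_k=\prod_{j=1}^{k-1}\Big(1+\frac aj\Big)\in[k^a,2k^a].\tag{8}$$
The two bounds follow from $(1+1/j)^a\le1+a/j\le e^{a/j}$.

Let $z^{(0)}=0$ and $z=z^{(j)}-z^{(j-1)}$. Then $(Mz)_i=0$ for $i<j$, and $z_i=0$ for $i>j$. Thus $\cos\omega\,\|z\|^2\le z^\top Mz=z_j(Mz)_j\le Cj^a\|z\|$, that is,
$$\|z^{(j)}-z^{(j-1)}\|\le Cj^a.\tag{9}$$

*Step 2: embedding in the chain.* Let $M_\pm$ be as in Fact A.1, and let $\Sigma\doteq M_++M_-$. This matrix is real, and $I\preceq\Sigma\preceq CI$. Put $W_1\doteq2\Sigma^{-1}M_+$. Its entrywise real part is $I$. Since $0\preceq M_+\preceq\Sigma$,
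$$W_1^*W_1\preceq4M_+\Sigma^{-1}M_+\preceq4M_+.$$
Stack $W_1$, $\mathrm iW_1$ and $(8M_+-2W_1^*W_1)^{1/2}$ into a matrix $W\in\mathbb C^{3n\times n}$. Then $W^*W=8M_+$.

Split $[0,q)$ into $3n$ equal cells, and let $\beta\doteq\sqrt{6n/q}$. For $g\in\mathbb C^{3n}$, define
$$\iota(g)(\theta,y)\doteq\beta\operatorname{Re}(e^{\mathrm i\theta}g_i)\quad\text{if }y\text{ lies in cell }i,$$
and $\iota(g)\doteq0$ elsewhere. These functions have mean zero. Averaging over $\theta$ and using (3),
$$\langle\iota(g),\iota(g')\rangle=\operatorname{Re}\langle g,g'\rangle,\qquad B\iota(g)=\cos\omega\;\iota(e^{\mathrm i\omega}g).$$

Define $Jz\doteq\iota(Wz)$ for $z\in\mathbb R^n$, so that $\|J\|\le C$. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and take for now
$$r\doteq4\cos\omega\;\iota(\mathbf 1,0,0),\qquad\text{so that}\qquad v_\pi=4\,\iota(e^{-\mathrm i\omega}\mathbf 1,0,0).$$
For real $z,z'$, we have
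$$\langle BJz,Jz'\rangle=4\cos\omega\;z'^\top Mz,\qquad\langle r,Jz'\rangle=4\cos\omega\;\mathbf 1^\top z'.$$
By (8), $r-BJz^{(k)}$ is therefore orthogonal to $Je_1,\dots,Je_k$, where the $e_j$ are the coordinate vectors.

Put $\Delta_j\doteq J(z^{(j)}-z^{(j-1)})$ for $j\le n$, and $\Delta_{n+1}\doteq v_\pi-Jz^{(n)}$. Then
$$v_\pi=\sum_{j=1}^{n+1}\Delta_j,\qquad B\Delta_j\perp Je_1,\dots,Je_{j-1}.\tag{10}$$
Also $\|\Delta_{n+1}\|\le C\sqrt n$, because $\|v_\pi\|=4\sqrt n$ and $Mz^{(n)}=\mathbf 1$.

*Step 3: separating time scales.* Let $\sigma\ge16$ be a constant to be chosen. Define
$$x_j\doteq\varepsilon\sigma^{-j/2}Je_j\quad(j\le n),\qquad x_{n+1}\doteq\varepsilon\sigma^{-n}\,v_\pi/\|v_\pi\|.$$
Since $|\iota(g)|\le\beta\|g\|$, a choice $\varepsilon=c/\beta$ ensures $\|x(s)\|\le1$.

Let $t_k\doteq\varepsilon^{-2}\sigma^{k+1/2}$ for $k\le n$. By (1) and (10),
$$v_{w(t_k)}-Jz^{(k)}=-\sum_{j\le k}E(t_k)\Delta_j+\sum_{j>k}(I-E(t_k))\Delta_j.$$
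We bound the terms in three groups. The constants do not depend on $\sigma$.

- For $j\le k$, (9) shows that $\Delta_j=Xw$ for a weight with $\|w\|\le C\varepsilon^{-1}\sigma^{j/2}n^a$. By (2), $\|E(t_k)\Delta_j\|\le C\sigma^{(j-k)/2-1/4}n^a$.
- For $k<j\le n$, use $Lg=\sum_i\langle Bg,x_i\rangle x_i$. By (9), (10) and $\|J\|\le C$, we get $\|L\Delta_j\|\le C\varepsilon^2\sigma^{-j}n^a$. Since $\|(I-E(t))g\|\le Ct\|Lg\|$, the term is at most $C\sigma^{k-j+1/2}n^a$.
- For $j=n+1$, the same argument gives $C\sigma^{1/2-n}\sqrt n\le C\sigma^{-1/2}$.

The total is at most $C\sigma^{-1/4}n^a$. Fix $\sigma$, depending only on $\gamma$, so large that
$$\|v_{w(t_k)}-Jz^{(k)}\|\le k^a/4\qquad\text{for }n/2\le k\le n.$$

*Step 4: reading off the states.* Fix such a $k$. All features lie in the range of the isometry $\iota$. So $v_{w(t_k)}=\iota(g)$ for some $g$ with $\|g-Wz^{(k)}\|\le k^a/4$.

Coordinates $k$ and $n+k$ of $Wz^{(k)}$ have the form $\chi$ and $\mathrm i\chi$, where $\operatorname{Re}\chi=z^{(k)}_k\ge k^a$. For every $\theta$, one of $\operatorname{Re}(e^{\mathrm i\theta}\chi)$ and $\operatorname{Re}(\mathrm ie^{\mathrm i\theta}\chi)$ has modulus at least $k^a/\sqrt2$. On cell $k$ or on cell $n+k$, we therefore have
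$$|v_{w(t_k)}(\theta,y)|\ge\beta k^a\Big(\frac1{\sqrt2}-\frac14\Big)\ge\frac{\beta n^a}4.$$
As $k$ varies, this covers at least $n/2$ cells, with total measure at least $q/6$.

Finally, divide the reward by $4\beta$ and keep the features. This divides $v_\pi$ and the whole trajectory by $4\beta$, which gives Part 1. Choose $C_0$ with $\varepsilon^{-2}\sigma^{2n}\le e^{C_0n}/q$ for all $n$. Then every $t_k$ is at most $e^{C_0n}/q$, which gives Part 3. The last feature represents $v_\pi$ with a weight of norm $\varepsilon^{-1}\sigma^n\|v_\pi\|$, so (1) and (2) give Part 2. ∎

## Appendix E. Proofs in Section 5

*Proof of Theorem 5.1.* Here $K$ may change from line to line, $\|\cdot\|_2$ is the root mean square over sample paths, and $\mathcal F_t$ is generated by $S_0,\dots,S_t$. Put
$$A_t\doteq x(S_t)\big(\gamma x(S_{t+1})-x(S_t)\big)^\top,\qquad b_t\doteq r(S_t)x(S_t),$$
$$\xi_t\doteq(A_t-A)w(\tau_t)+b_t-b,\qquad u_t\doteq w_t-w(\tau_t).$$
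The operators $A_t$ have Hilbert–Schmidt norm at most $2$. Since $\|\dot w\|\le3$ and $\|\ddot w\|\le6$,
$$u_{t+1}-u_t=\alpha_t(A_tu_t+\xi_t)+\eta_t,\qquad\|\eta_t\|\le3\alpha_t^2.\tag{11}$$

*Step 1: the noise.* Lemma 2.1 gives $\sup_t\|v_{w(t)}\|\le K$. So under stationarity, $\xi_k$ has mean zero and second moment at most $K$. On every path, $\|\xi_k\|\le K(1+k)$.

The operator $g\mapsto P_\pi^jg-\int g\,d\mu$ has norm at most $K\varrho^j$ on bounded functions and at most $2$ on $L^1(\mu)$. By the Riesz–Thorin theorem, its norm on $L^2(\mu)$ is at most $K\varrho^{j/2}$. This extends coordinatewise to vector-valued functions.

For any initial distribution, $\mathbb E\|g(S_t)\|^2\le\int\|g\|^2d\mu+K\varrho^t\sup_s\|g(s)\|^2$. Hence $\|\xi_t\|_2\le K$ and, for $k\ge t$,
$$\big\|\mathbb E[\xi_k\mid\mathcal F_t]\big\|_2^2\le K\varrho^{k-t}+K\varrho^t\varrho^{2(k-t)}(1+k)^2\le K\varrho^{k-t}.$$
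The correctors
$$Q_t\doteq\sum_{k\ge t}\alpha_k\mathbb E[A_k-A\mid\mathcal F_t],\qquad\nu_t\doteq\sum_{k\ge t}\alpha_k\mathbb E[\xi_k\mid\mathcal F_t]$$
therefore satisfy $\|Q_t\|\le K\alpha_t$ and $\|\nu_t\|_2\le K\alpha_t$.

*Step 2: a corrected recursion.* Let $y_t\doteq(I+Q_t)u_t+\nu_t$. By (11), $y_{t+1}=e^{\alpha_tA}y_t+m_t+g_t$, where
$$m_t\doteq\big(\alpha_t(A_t-A)+Q_{t+1}-Q_t\big)u_t+\alpha_t\xi_t+\nu_{t+1}-\nu_t,$$
$$g_t\doteq(I+\alpha_tA-e^{\alpha_tA})y_t+\alpha_tA(u_t-y_t)+\eta_t+Q_{t+1}(u_{t+1}-u_t).$$
By construction, $\mathbb E[m_t\mid\mathcal F_t]=0$. With $U_t\doteq1+\|u_t\|_2$, we have
$$\|y_t-u_t\|_2+\|m_t\|_2\le K\alpha_tU_t,\qquad\|g_t\|_2\le K\alpha_t^2U_t.$$

*Step 3: a maximal bound.* Fix $n\le T$. Let $Z_n=0$ and $Z_{t+1}=e^{\alpha_tA}Z_t+m_t$. Since $\|e^{\alpha A}\|\le1$,
$$\|Z_t\|^2\le\sum_{k=n}^{t-1}\Big(2\langle e^{\alpha_kA}Z_k,m_k\rangle+\|m_k\|^2\Big).$$
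Write $Z^\star=\max_{n\le t\le T}\|Z_t\|$ and $V^2=\sum_{k=n}^{T-1}\|m_k\|_2^2$. Fact A.3 and the Cauchy–Schwarz inequality give $\|Z^\star\|_2^2\le K\|Z^\star\|_2V+V^2$. Hence $\|Z^\star\|_2\le KV$.

Unroll the recursion from time $n$, and bound $\max_t\|y_t-u_t\|^2$ by the corresponding sum. This gives
$$\Big\|\max_{n\le t\le T}\big\|u_t-e^{(\tau_t-\tau_n)A}y_n\big\|\Big\|_2\le K\Big(\sum_{k\ge n}\alpha_k^2\Big)^{1/2}\max_{t\le T}U_t.\tag{12}$$

Choose $n$ so that the coefficient on the right is at most $1/2$. By (11), $U_0,\dots,U_n$ and $\|y_n\|_2$ are at most $K$. Then (12) gives $\max_{t\le T}U_t\le K+\frac12\max_{t\le T}U_t$, so $\sup_tU_t\le K$. Applying (12) with $n=0$ and $T\to\infty$ proves the first claim.

*Step 4: convergence.* Let $\mathcal E_n\doteq\sup_{t\ge n}\|u_t-e^{(\tau_t-\tau_n)A}y_n\|$. By (12), $\|\mathcal E_n\|_2\to0$, so $\inf_n\mathcal E_n=0$ almost surely.

Let $\mathcal S^+\doteq\{s:x(s)\perp\ker X\}$. Testing against a countable dense subset of $\ker X$ shows that $\mu(\mathcal S^+)=1$. For every weight $y$, Lemma 2.1 gives $Xe^{tA}y\to0$. Since $e^{tA}y$ is bounded, its inner product with any vector in $\overline{\operatorname{ran}X^*}=(\ker X)^\perp$ tends to zero.

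It follows that, for every $n$, $\limsup_t\|Xu_t\|\le\mathcal E_n$ and $\limsup_t|x(s)^\top u_t|\le\mathcal E_n$ for all $s\in\mathcal S^+$. Taking the infimum over $n$ finishes the proof. ∎
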